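# A short convergence proof for a descent method in minimax control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the descent method of Gianatti, Aragone, Lotito and Parente for time-discretized minimax control problems with linear dynamics, a compact convex control set and a convex, continuously differentiable state cost. We give a short self-contained proof of their convergence theorem. It rests on one observation: a line search that terminates at each point–direction pair of a compact set terminates uniformly there, because the strict Armijo test is an open condition. The same observation shows that the inexact method stops in finite time, provided that its iterates are feasible and the errors in the subproblem values are below the stopping tolerance.

*Keywords:* Minimax control problems, Nonsmooth optimization, Armijo rule, Convergence analysis

---

## 1. Introduction

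We study the problem of steering a linear system so that the largest value of a convex function along the trajectory is as small as possible. Gianatti, Aragone, Lotito and Parente [1] discretize it in time and apply a descent method of Pshenichnyi type ([2], [3]). Their main result [1, Theorem 4.1] states that the method either stops at a minimizer or generates an infinite sequence whose accumulation points are all minimizers. A companion result [1, Theorem 4.2] gives finite termination of an inexact version.

The proof in [1] computes the directional derivative of the cost and derives from it a chain of equivalent optimality conditions. It also invokes the continuity of the value and of the solution of the direction-finding subproblem. The inexact version then needs a separate perturbation argument.

A second approach comes from composite and model-based optimization ([4], [5], [6], [7], [8]). The shortest such proof we know that covers this setting, where gradients need not be Lipschitz, is that of Malitsky and Ochs [7, Theorem 6]. It requires a uniform bound on the linearization error, supplied by a generalized descent lemma [6, Lemma 4]. After showing that the line search terminates, it examines the last rejected step along a subsequence and then passes to the limit in the models. Finite termination is treated separately.

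Our idea is to regard the Armijo test as a condition on the pair (point, direction), forgetting how the direction was obtained. The termination of the line search, which every proof needs, then gives a uniform decrease by a finite covering, and each of the two theorems follows in a few lines. We need no directional derivative formula, no optimality condition and no continuity property of the subproblem. We also need no uniform error bound, no rejected step and no extraction of subsequences.

The ingredients are classical, and the contribution is their arrangement. The stability of a strict Armijo inequality is already used in [1], there as a function of the point alone. Treating a line search as a map on pairs goes back at least to Zangwill [9], and the covering is the one in the usual proof of Dini's theorem. Lemma 2.1 is standard (see [4] and [5, Section 3]), as is testing a subproblem on the segment towards a minimizer (see, e.g., [10]).

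The whole proof of the main theorem consists of Lemma 2.1, Lemma 3.1 and Theorem 3.1. Section 4 contains two complements that it does not use.

## 2. The Discrete-Time Problem

### 2.1. Main Assumptions

The underlying system is

$$\dot y(t)=A(t)y(t)+B(t)u(t)+C(t),\quad t\in[0,T],\qquad y(0)=x\in\mathbb R^r, \tag{2.1}$$

with $u(t)\in U\subset\mathbb R^m$, and the cost is the maximum of $f(y(t))$ over time. We assume throughout:

**(H1)** $A$, $B$ and $C$ are continuous, and $U$ is nonempty, compact and convex.

**(H2)** $f:\mathbb R^r\to\mathbb R$ is convex and continuously differentiable.

In [1] the functions $A,B,C,f$ are also Lipschitz continuous, which we do not need.

Fix $N\ge1$ and put $h=T/N$ and $t_n=nh$. For $u=(u^0,\dots,u^{N-1})$ in the Euclidean space $\mathbb R^{m\times N}$, the discrete state is given by

$$y_u^0=x,\qquad y_u^{n+1}=y_u^n+h\left(A(t_n)y_u^n+B(t_n)u^n+C(t_n)\right),\quad n=0,\dots,N-1.$$

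The problem is to minimize over $U^N$ the continuous function

$$J(u):=\max_{0\le n\le N}F_n(u),\qquad F_n(u):=f(y_u^n).$$

The minimum is attained, and we call its value $V$. As $h$ is fixed, we write $J$ and $V$ for the $J^h$ and $V^h$ of [1].

Since $u\mapsto y_u^n$ is affine, each $F_n$ is convex and continuously differentiable on $\mathbb R^{m\times N}$. We set $q_{u,n}:=\nabla F_n(u)$. By the chain rule, this is the matrix defined in [1, (3.5)].

### 2.2. The Linearized Cost

Fix $\rho>0$. For $u,v\in\mathbb R^{m\times N}$ let

$$\ell(u,v):=\max_{0\le n\le N}\left\{F_n(u)-J(u)+\langle q_{u,n},v\rangle\right\},\qquad \Phi(u,v):=\ell(u,v)+\frac\rho2\|v\|^2. \tag{2.2}$$

Both functions are continuous in $(u,v)$, because $\ell$ is a maximum of finitely many continuous functions.

**Lemma 2.1.** *For fixed $u,v$ and for $\lambda\in(0,1]$,*

$$J(u+\lambda v)-J(u)+o(\lambda)=\ell(u,\lambda v)\le\lambda\,\ell(u,v)\le\lambda\left(J(u+v)-J(u)\right), \tag{2.3}$$

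*where $o(\lambda)/\lambda\to0$ as $\lambda\downarrow0$, at a rate that may depend on $(u,v)$.*

*Proof.* The equality holds because $F_n(u+\lambda v)=F_n(u)+\lambda\langle q_{u,n},v\rangle+o(\lambda)$ for each of the finitely many $n$. The first inequality holds because $F_n(u)-J(u)$ is nonpositive, hence at most $\lambda(F_n(u)-J(u))$. The second holds because $F_n(u)+\langle q_{u,n},v\rangle\le F_n(u+v)$ by convexity. □

## 3. Approximation Scheme

For $u\in U^N$, the subproblem of [1] has the value and the solution

$$\theta(u):=\min_{v\in U^N-u}\Phi(u,v),\qquad \eta(u):=\operatorname*{arg\,min}_{v\in U^N-u}\Phi(u,v). \tag{3.1}$$

Note that $\theta(u)\le\Phi(u,0)=0$. Fix $\alpha,\beta\in(0,1)$. The *Armijo step* of a pair $(u,v)$ is the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$, if there is one, such that

$$J(u+\lambda v)<J(u)+\alpha\lambda\,\Phi(u,v). \tag{3.2}$$

In this notation, Algorithms 4.1 and 4.2 of [1] read as follows.

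**Algorithm 3.1. (Conceptual Algorithm)** *Given $u_1\in U^N$, repeat for $k=1,2,\dots$*

**Step 1:** *Compute $v_k=\eta(u_k)$, so that $\Phi(u_k,v_k)=\theta(u_k)$.*

**Step 2:** *Stop if $\theta(u_k)=0$.*

**Step 3:** *Put $u_{k+1}=u_k+\lambda_kv_k$, where $\lambda_k$ is the Armijo step of $(u_k,v_k)$.*

**Algorithm 3.2. (Implementable Algorithm)** *Given $u_1\in U^N$ and $\varepsilon>0$, repeat for $k=1,2,\dots$*

**Step 1:** *Compute an approximation $v_k=\eta(u_k)+e_\eta^k$ and its value $\Phi(u_k,v_k)=\theta(u_k)+e_\theta^k$.*

**Step 2:** *Stop if $|\Phi(u_k,v_k)|<\varepsilon$.*

**Step 3:** *Put $u_{k+1}=u_k+\lambda_kv_k$, where $\lambda_k$ is the Armijo step of $(u_k,v_k)$.*

As in [1], Algorithm 3.2 presupposes that its iterates lie in $U^N$, the domain of $\theta$ and $\eta$. This is automatic when $u_k+v_k\in U^N$ for every $k$.

### 3.1. Convergence Results

**Lemma 3.1.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $u\in U^N$ and $\Phi(u,v)\le-\varepsilon$, then the Armijo step $\lambda$ of $(u,v)$ exists and $J(u+\lambda v)<J(u)-\delta$.*

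*Proof.* The set $Z$ of these pairs is closed. It is also bounded: $F_0\equiv f(x)$ is constant, so the term $n=0$ in (2.2) gives $\frac\rho2\|v\|^2\le\max_{U^N}J-f(x)$ on $Z$. Thus $Z$ is compact.

Let $G_j$ be the open set of pairs that satisfy (3.2) with $\lambda=\beta^j$. For each $(u,v)\in Z$, (2.3) gives

$$J(u+\lambda v)-J(u)\le\lambda\,\Phi(u,v)+o(\lambda)<\alpha\lambda\,\Phi(u,v)$$

for all small $\lambda>0$. Hence the sets $G_j$ cover $Z$, and finitely many of them, say $G_0,\dots,G_p$, suffice. Every pair in $Z$ therefore has an Armijo step $\lambda\ge\beta^p$, and by (3.2) we can take $\delta=\alpha\beta^p\varepsilon$. □

**Theorem 3.1** ([1, Theorem 4.1])**.** *Under **(H1)**–**(H2)**, Algorithm 3.1 is well defined. Either it stops at a minimizer of $J$ over $U^N$, or it generates an infinite sequence with $J(u_k)\downarrow V$, and then every accumulation point is a minimizer.*

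*Proof.* If the algorithm does not stop at $u_k$, then $\Phi(u_k,v_k)<0$. By Lemma 3.1, $\lambda_k$ exists and $J(u_{k+1})<J(u_k)$. By convexity, $u_{k+1}\in U^N$. Since $J$ is continuous, it only remains to show that $\gamma:=\inf_kJ(u_k)-V$ is zero.

Suppose that $\gamma>0$. Let $w$ be a minimizer, let $D$ be the diameter of $U^N$, and fix $s\in(0,1]$ with $\rho sD^2\le\gamma$. For every iterate, $s(w-u_k)$ is admissible in (3.1), so the inequalities in (2.3) give

$$\theta(u_k)\le\Phi\big(u_k,s(w-u_k)\big)\le s\big(V-J(u_k)\big)+\frac\rho2s^2D^2\le-\frac{s\gamma}2.$$

Thus the algorithm never stops. By Lemma 3.1 with $\varepsilon=s\gamma/2$, each iteration lowers $J$ by at least a fixed $\delta>0$. This contradicts $J(u_k)\ge V$. □

**Theorem 3.2.** *Assume **(H1)**–**(H2)**. If $u_k\in U^N$ and $e_\theta^k<\varepsilon$ at every iteration, then Algorithm 3.2 is well defined and stops after finitely many iterations.*

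*Proof.* We have $\Phi(u_k,v_k)=\theta(u_k)+e_\theta^k<\varepsilon$. So either the algorithm stops at $u_k$, or $\Phi(u_k,v_k)\le-\varepsilon$. In the second case, Lemma 3.1 shows that $\lambda_k$ exists and $J(u_{k+1})<J(u_k)-\delta$. This can happen at most $(J(u_1)-V)/\delta$ times. □

**Remark 3.1.** *Theorem 3.2 contains [1, Theorem 4.2], which assumes*

$$|e_\theta^k|<\frac{(1-\alpha)\varepsilon}{4},\qquad \|e_\eta^k\|<\frac{(1-\alpha)\varepsilon}{4L},$$

*with $L$ a Lipschitz constant of $J$. The condition $e_\theta^k<\varepsilon$ cannot be relaxed to $e_\theta^k\le\varepsilon$. Indeed, take $f\equiv0$, $m=N=1$, $U=[0,1]$, $\rho=2\varepsilon$, $u_1=0$ and $v_k=(-1)^{k+1}$. Then $e_\theta^k=\varepsilon$ and $\lambda_k=1$ for all $k$, and the iterates alternate between $0$ and $1$ forever.*

## 4. Complementary Results

### 4.1. Convergence of the Controls

In [1, Remark 4.1], convergence of the whole sequence is obtained when the minimizer is unique. The quasi-Fejér technique of [11] removes this restriction. See [12] and [13] for Fejér-type arguments in related composite methods.

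**Proposition 4.1.** *Under **(H1)**–**(H2)**, an infinite sequence generated by Algorithm 3.1 converges to a minimizer.*

*Proof.* Let $w$ be an accumulation point, which is a minimizer by Theorem 3.1. Since $v_k$ minimizes the $\rho$-strongly convex function $\Phi(u_k,\cdot)$ over the convex set $U^N-u_k$, we have

$$\theta(u_k)+\frac\rho2\|u_k+v_k-w\|^2\le\Phi(u_k,w-u_k)\le\frac\rho2\|u_k-w\|^2,$$

where the last inequality follows from (2.3) and $J(w)\le J(u_k)$. Now $u_{k+1}=(1-\lambda_k)u_k+\lambda_k(u_k+v_k)$. The convexity of the squared norm and (3.2) give

$$\|u_{k+1}-w\|^2-\|u_k-w\|^2\le-\frac2\rho\lambda_k\theta(u_k)\le\frac2{\alpha\rho}\big(J(u_k)-J(u_{k+1})\big).$$

Hence $\|u_k-w\|^2+\frac2{\alpha\rho}(J(u_k)-V)$ is nonincreasing. It tends to zero along a subsequence, and therefore along the whole sequence. □

### 4.2. Optimality Conditions

The optimality conditions of [1] also have a short direct proof, which is the same in discrete and continuous time.

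In discrete time, let $I=\{0,\dots,N\}$, $\mathcal U=U^N$ and $y_u(n)=y_u^n$. In continuous time, let $I=[0,T]$, let $\mathcal U\subset L^2([0,T];\mathbb R^m)$ be the set of measurable controls with values in $U$, and let $y_u$ solve (2.1). In both cases $y_{u+v}=y_u+z_v$, where $z_v$ is linear in $v$, and $y_u$ and $z_v$ are continuous on the compact set $I$. Put

$$J(u)=\max_{t\in I}f(y_u(t)),\qquad C_u=\operatorname*{arg\,max}_{t\in I}f(y_u(t)),\qquad \langle q_{u,t},v\rangle=\langle\nabla f(y_u(t)),z_v(t)\rangle,$$

and define $\ell$ and $\Phi$ as in (2.2), with the maximum taken over $I$. The two inequalities in (2.3) remain valid, since their proofs do not use that $I$ is finite.

**Proposition 4.2.** *Under **(H1)**–**(H2)**, for $u\in\mathcal U$ and $\rho>0$ the following are equivalent:*

*(a) $u$ minimizes $J$ over $\mathcal U$;*

*(b) $\max_{t\in C_u}\langle q_{u,t},v\rangle\ge0$ for all $v\in\mathcal U-u$;*

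*(c) $\ell(u,v)\ge0$ for all $v\in\mathcal U-u$;*

*(d) $\Phi(u,v)\ge0$ for all $v\in\mathcal U-u$.*

*Proof.* Since $\max_{t\in C_u}\langle q_{u,t},v\rangle\le\ell(u,v)\le\Phi(u,v)$, (b) implies (c) and (c) implies (d).

Let $v\in\mathcal U-u$ and $s\in(0,1]$. If (d) holds, then (2.3) gives

$$0\le\frac{\Phi(u,sv)}s\le J(u+v)-J(u)+\frac\rho2s\|v\|^2,$$

and letting $s\downarrow0$ yields (a).

If (a) holds, we argue as in the proof of Danskin's theorem [14]. Choose $t_s\in C_{u+sv}$, so that

$$f\big(y_u(t_s)+sz_v(t_s)\big)\ge J(u)\ge f\big(y_u(t_s)\big).$$

By convexity, $\langle\nabla f(y_u(t_s)+sz_v(t_s)),z_v(t_s)\rangle\ge0$. Let $s\downarrow0$ along a sequence for which $t_s$ converges to some $\bar t$. We obtain $\bar t\in C_u$ and $\langle q_{u,\bar t},v\rangle\ge0$, which proves (b). □

**Remark 4.1.** *The expressions in (b)–(d) vanish at $v=0$, so each condition says that the corresponding infimum is zero. Also, (b) remains true when $C_u$ is enlarged to $I$. Hence Proposition 4.2 contains Theorems 2.1, 2.2 and 3.1–3.3 of [1]. It shows in addition that the continuous-time conditions [1, (2.12) and (2.14)], stated there as necessary, are sufficient.*
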